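# A short proof of the monotone convergence of the Jacobi-Newton method for solvable mildly nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Jacobi-Newton method is Newton's method applied to a nonlinearly preconditioned form of $f(u)+Au=b$. Suppose that $f$ is a diagonal concave bijection of the nonnegative orthant, continuously differentiable in its interior, that $A\le 0\le b$, and that $f'(u)+A$ has a nonnegative inverse for all $u>0$. In this setting Brenner stated that the method converges from every initial guess, monotonically after the first step. A system of two equations shows that these assumptions do not imply solvability, so the statement needs a correction. We prove it for every system that has a solution, and show that the iterates are unbounded for all the others. The proof treats left and right preconditioning together and uses only a tangent inequality and an elementary maximum principle.

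**Keywords:** Mildly nonlinear systems, Jacobi-Newton method, nonlinear preconditioning, monotone convergence, maximum principle

**MSC (2010):** 65H10, 65H20

## 1 Introduction

We study the system

$$f(u)+Au=b \tag{1}$$

in the unknown $u\in\mathbb R^N_{\ge0}$, where $A$ is a real $N\times N$ matrix and $f(u)=(f_1(u_1),\dots,f_N(u_N))$. Inequalities between vectors or matrices are understood entry by entry. Our assumptions are those of Brenner [3].

$(A_1)$ Every $f_i$ maps $\mathbb R_{\ge0}$ continuously and bijectively onto itself, and is $C^1$ on $(0,+\infty)$. We have $b\ge0$ and $A\le0$, with $A_{ii}=0$ for all $i$. For each $u>0$, the matrix $f'(u)+A$ is invertible and $(f'(u)+A)^{-1}\ge0$.

$(A_2)$ Every $f_i$ is concave.

A vector $\overline u\ge0$ with $f(\overline u)+A\overline u\ge b$ is called an *upper solution* of (1). In particular, every solution is an upper solution.

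Such systems come from implicit discretizations of porous medium type equations. In these applications $f_i'(0):=\lim_{t\to0+}f_i'(t)$ may be infinite, which slows Newton's method down. The remedy proposed in [2], [3] is to invert the diagonal nonlinearity first. With the convention $1/\infty=0$, let $g$ be the diagonal mapping with components

$$g_i(a)=f_i^{-1}(a)\quad\text{for } a\ge0,\qquad g_i(a)=a/f_i'(0)\quad\text{for } a<0 .$$

The left and right-preconditioned Jacobi-Newton methods are Newton's method for

$$F_l(u):=u-g(b-Au)=0 \tag{2}$$

and

$$F_r(\xi):=\xi+Ag(\xi)-b=0 . \tag{3}$$

The main result of [3] is its Proposition 2.5: under $(A_1)$–$(A_2)$, both methods converge from any initial guess, monotonically from the first iterate on. The proof has four stages.

1. Two results on spectral radii and weak regular splittings from [8] give a comparison lemma for M-matrices.
2. That lemma shows that $F_l'$ and $F_r'$ have inverses bounded below by $I$, and the mean value theorem is used to obtain inverse isotonicity.
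3. A contraction argument is invoked to produce the solution of (1).
4. The Monotone Newton Theorem is applied.

The third stage has a gap, and **the result is false as stated**. A system satisfying $(A_1)$–$(A_2)$ may have no solution, and then neither method converges (Example 3.1). We are not aware of an earlier mention of this. Theorem 2.1 below proves the statement in every case in which it is true: both methods converge globally and monotonically if (1) has a solution, and are unbounded otherwise. It also shows that an upper solution is enough for solvability. This condition is easily checked for the porous medium equation.

Our proof uses none of the results in the four stages above, and quotes nothing beyond elementary calculus and linear algebra. The matrix theory is replaced by taking the positive part of a vector. One implication, $z\le Mz\Rightarrow z\le0$, then shows that the iterates exist, increase and stay below any upper solution. Existence, uniqueness and nonnegativity of the solution are read off from the iterates themselves.

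The underlying ideas are classical. Monotonicity of Newton's method under convexity goes back to Baluev [1]; see Section 13.3 of Ortega and Rheinboldt [8], which includes a global version for equations known to have a solution. Comparing a convex mapping with its tangents through a maximum principle is the mechanism of quasilinearization [6] and of policy iteration [9], and taking positive parts is a standard way to prove maximum principles. The chain of inequalities (8) below is the one obtained by Esparza, Kiefer and Luttenberger [5, Theorem 4.1] for positive polynomial systems and the initial guess $0$. Our contribution is the direct passage from $(A_1)$–$(A_2)$ to this chain, and the corrected statement. Related preconditioners, including block versions, are studied in [4] and [7]. We have not examined the proofs in those two works and do not treat block methods.

Section 2 contains the proof. It also derives from the same lemma two complements from [3]: the comparison with the unpreconditioned Newton step and, in Section 2.1, the convergence of the inexact left-preconditioned method for solvable systems. Section 3 gives the counterexample and two sufficient conditions for solvability.

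## 2 Convergence analysis

Assumptions $(A_1)$–$(A_2)$ are in force throughout this section. We first write (2) and (3) in a common form, then prove the maximum principle and the theorem.

A continuous bijection of $\mathbb R_{\ge0}$ is strictly increasing and vanishes at $0$. By concavity, $f_i'$ is therefore positive and nonincreasing. Hence $g_i$ is $C^1$ on $\mathbb R$, with a nonnegative and nondecreasing derivative, and $g'(f(p))=f'(p)^{-1}$ for $p\ge0$. In particular,

$$g(\eta)\ge g(\xi)+g'(\xi)(\eta-\xi)\qquad\text{for all }\xi,\eta\in\mathbb R^N. \tag{4}$$

Put $B=-A\ge0$ and

$$G_l(x)=g(b+Bx),\qquad G_r(x)=b+Bg(x).$$

From now on $G$ denotes either of these mappings, so that (2) and (3) both read $x-G(x)=0$. We have $G(0)\ge0$ and $G'\ge0$, and (4) gives

$$G(y)\ge G(x)+G'(x)(y-x)\qquad\text{for all }x,y\in\mathbb R^N. \tag{5}$$

Newton's method takes the form

$$x_{n+1}=G(x_n)+G'(x_n)(x_{n+1}-x_n),\qquad n\ge0. \tag{6}$$

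To return to (1), associate with $u\ge0$ the vector $x=u$ if $G=G_l$, and $x=f(u)$ if $G=G_r$. This is a bijection of $\mathbb R^N_{\ge0}$. Since $b+Bu\ge0$,

$$G(x)\le x\iff f(u)+Au\ge b,\qquad G(x)=x\iff f(u)+Au=b. \tag{7}$$

**Lemma 2.1 (Maximum principle)** *Let $x\in\mathbb R^N$ and let $M$ be a matrix with $0\le M\le G'(x)$. Then $z\le Mz$ implies $z\le0$. In particular, $I-M$ is invertible.*

**Proof:** The matrix $G'(x)$ equals $g'(\xi)B$ or $Bg'(\xi)$ for some $\xi\in\mathbb R^N$. Choose $p>0$ with $f(p)\ge\xi$, so that $g'(\xi)\le D:=f'(p)^{-1}$. Then $M\le K$, where $K=DB$ or $K=BD$ respectively. The matrix $I-K$ equals $D(f'(p)+A)$ or $(f'(p)+A)D$, so it has a nonnegative inverse by $(A_1)$.

Let $z\le Mz$ and $z^+=\max(z,0)$. Then $z\le Mz^+\le Kz^+$, and also $0\le Kz^+$. Thus $z^+\le Kz^+$, that is, $(I-K)z^+\le0$. Multiplying by $(I-K)^{-1}$ gives $z^+\le0$. Finally, if $z=Mz$, the implication applies to both $z$ and $-z$, so $z=0$. □

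**Theorem 2.1 (Global monotone convergence)** *Assume $(A_1)$–$(A_2)$, and apply Newton's method to (2) or (3) from an arbitrary $x_0\in\mathbb R^N$.*

*(i) The iterates are well defined and satisfy*

$$x_n\le G(x_n)\le x_{n+1} \tag{8}$$

*for all $n\ge1$, and also for $n=0$ if $x_0\le G(x_0)$.*

*(ii) If (1) has a solution, or merely an upper solution, then it has exactly one solution $u_s$. The iterates converge to $u_s$ in the case of (2), and to $f(u_s)$ in the case of (3).*

*(iii) If (1) has no solution, the iterates are unbounded.*

**Proof:** By Lemma 2.1, equation (6) determines $x_{n+1}$.

*Monotonicity.* By (5) and (6), $x_{n+1}\le G(x_{n+1})$ for every $n\ge0$. Whenever $x_n\le G(x_n)$, equation (6) gives

$$x_n-x_{n+1}\le G'(x_n)(x_n-x_{n+1}).$$

Then $x_n\le x_{n+1}$ by the lemma, and (6) yields $G(x_n)\le x_{n+1}$. This proves (i). By (8) and the continuity of $G$, a bounded Newton sequence converges to a fixed point of $G$.

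*Upper bound.* Suppose that $G(y)\le y$. By (5), $y\ge G(x_n)+G'(x_n)(y-x_n)$. Subtracting this from (6) gives

$$x_{n+1}-y\le G'(x_n)(x_{n+1}-y),$$

so $x_{n+1}\le y$ for every $n\ge0$, by the lemma.

*The limit.* Suppose that some $y$ satisfies $G(y)\le y$. Then every Newton sequence is bounded, so it converges to a fixed point. Any fixed point can serve as $y$, and the Newton sequence starting at a fixed point is constant. Hence each fixed point lies below every other, and there is only one, say $x_s$. Since $0\le G(0)$, the sequence starting at $0$ is nondecreasing, so $x_s\ge0$. By (7), $x_s$ corresponds to a solution of (1), and there is no other solution.

An upper solution of (1) provides such a $y$ by (7), which proves (ii). A bounded Newton sequence also provides one, namely its limit, which proves (iii). □

**Remark 2.1** *Under $(A_1)$–$(A_2)$, convergence from one initial guess, convergence from all initial guesses, and solvability of (1) are therefore equivalent. Solvability is thus the weakest hypothesis that can be added to make Proposition 2.5 of [3] true.*

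The lemma also gives Proposition 2.6 of [3], which says that preconditioning can only enlarge the Newton update. Solvability is not needed here.

**Proposition 2.1 (Comparison with the original method)** *Let $u\ge0$ satisfy $f(u)+Au\le b$ and $f'(u)<+\infty$. Let $u_+$ and $u_+^l$ be the Newton iterates for (1) and (2) starting from $u$. Let $u_+^r$ be the image under $g$ of the Newton iterate for (3) starting from $f(u)$. Then $u_+\le u_+^l$ and $u_+\le u_+^r$.*

**Proof:** Put $\xi=f(u)$. The matrix $f'(u)+A=(I-G_r'(\xi))f'(u)$ is invertible by Lemma 2.1, so $u_+$ exists. With $\eta=b+Bu_+$, its defining equation is $\xi+f'(u)(u_+-u)=\eta$, that is,

$$u_+=g(\xi)+g'(\xi)(\eta-\xi). \tag{9}$$

Multiplying by $B$ and adding $b$ gives $\eta=G_r(\xi)+G_r'(\xi)(\eta-\xi)$. So $\eta$ is the Newton iterate for (3), and $u_+\le g(\eta)=u_+^r$ by (4) and (9).

Next, let $\omega=b+Bu=G_r(\xi)$. We have $\xi\le\omega$ by assumption, hence $\omega\le\eta$ by (8). Using (9), (4) and $g'(\xi)\le g'(\omega)$, we obtain

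$$u_+\le g(\omega)+g'(\omega)(\eta-\omega)=G_l(u)+G_l'(u)(u_+-u).$$

Subtracting equation (6) for $u_+^l$ gives $u_+-u_+^l\le G_l'(u)(u_+-u_+^l)$, and Lemma 2.1 applies. □

### 2.1 Convergence of the inexact method

In computations, $G_l(u_n)$ is replaced by an approximate solution $w_n$ of $f(w)=b+Bu_n$, and the Jacobian is evaluated at $w_n$. The following statement is the conclusion that [3] draws from its Propositions 2.7 and 2.8.

**Proposition 2.2** *Assume that (1) has a solution $u_s$, and let $0\le u_0\le G_l(u_0)$. For $n\ge0$, choose $w_n$ with $u_n\le w_n\le G_l(u_n)$, and define $u_{n+1}$ by*

$$u_{n+1}=w_n+M_n(u_{n+1}-u_n),\qquad M_n=g'(f(w_n))B. \tag{10}$$

*Then every step is possible, and $u_n\le w_n\le u_{n+1}\le u_s$. If moreover $G_l(u_n)-w_n\to0$, then $u_n\to u_s$.*

**Proof:** Suppose that $0\le u_n\le G_l(u_n)$, so that $w_n$ can be chosen. Since $f(w_n)\le b+Bu_n$, we have $0\le M_n\le G_l'(u_n)$. By Lemma 2.1, equation (10) determines $u_{n+1}$. It also gives $u_n-u_{n+1}\le M_n(u_n-u_{n+1})$, whence $u_n\le u_{n+1}$. Therefore, by (10) and (5),

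$$w_n\le u_{n+1}\le G_l(u_n)+G_l'(u_n)(u_{n+1}-u_n)\le G_l(u_{n+1}),$$

and the induction continues. By Theorem 2.1, the exact Newton sequence starting at $u_{n+1}$ increases to $u_s$, so $u_{n+1}\le u_s$. Thus $u_n$ and $w_n$ have a common limit. If $G_l(u_n)-w_n\to0$, this limit is a fixed point of $G_l$, hence equals $u_s$. □

## 3 Examples

We first show that case (iii) of Theorem 2.1 does occur.

**Example 3.1 (A system without a solution)** Let $N=2$ and

$$f_1(t)=f_2(t)=t+\frac{t}{1+t},\qquad A=\begin{pmatrix}0&-1\\-1&0\end{pmatrix},\qquad b=\begin{pmatrix}1\\1\end{pmatrix}.$$

Each $f_i$ is a smooth concave bijection of $\mathbb R_{\ge0}$ with $f_i'>1$. Writing $d_i=f_i'(u_i)$, we find

$$(f'(u)+A)^{-1}=\frac1{d_1d_2-1}\begin{pmatrix}d_2&1\\1&d_1\end{pmatrix}\ge0 .$$

Thus $(A_1)$–$(A_2)$ hold. However, the sum of the two equations in (1) is

$$\frac{u_1}{1+u_1}+\frac{u_2}{1+u_2}=2,$$

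which no $u\ge0$ satisfies. By Theorem 2.1, both Jacobi-Newton sequences are unbounded for every initial guess. This contradicts Proposition 2.3 (existence) and Proposition 2.5 (convergence) of [3].

The faulty step in [3] infers that $G_l$ is a contraction from the fact that $G_l'(u)$ has spectral radius below $1$ at each point. In the example, the spectral radius at $u=(t,t)$ is $g_1'(1+t)$, which tends to $1$ as $t\to+\infty$.

In standard applications, an upper solution can be written down explicitly.

**Example 3.2 (Discrete diffusion problems)** Assume $(A_1)$–$(A_2)$, and suppose that $f(u)+Au=\beta(u)+Lu$, where $\beta$ is a nonnegative diagonal mapping and $L$ is a matrix. Let $\mathbf 1=(1,\dots,1)$. Theorem 2.1(ii) applies for every $b\ge0$ in each of the following cases.

1. If $L$ has a nonnegative inverse, as is typical of Dirichlet boundary conditions, then $L^{-1}b$ is an upper solution.
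2. If $L\mathbf 1\ge0$ and $\beta_i(t)\to+\infty$ as $t\to+\infty$ for every $i$, then $t\mathbf 1$ is an upper solution for large $t$.

The second case includes the porous medium test of [3], where $\beta_i(t)=t^{1/m}$ and the no-flux condition gives $L\mathbf 1=0$. Example 3.1 is a no-flux problem on two cells with the bounded storage function $\beta_i(t)=t/(1+t)$, and the cells cannot hold the prescribed mass.

## 4 Conclusion

Under $(A_1)$–$(A_2)$, the left and right-preconditioned Jacobi-Newton iterates exist for every initial guess and are nondecreasing after the first step. They converge exactly when the system has a solution, and that solution is then unique. Solvability does not follow from the assumptions, but it does follow from the existence of an upper solution. All of these convergence statements come from the tangent inequality (5) and Lemma 2.1.

## References

[1] A. Baluev. On the abstract theory of Chaplygin's method. *Dokl. Akad. Nauk SSSR*, 83:781–784, 1952.

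[2] K. Brenner. Acceleration of Newton's method using nonlinear Jacobi preconditioning. In *International Conference on Finite Volumes for Complex Applications*, pages 395–403. Springer, 2020.

[3] K. Brenner. On the monotone convergence of Jacobi-Newton method for mildly nonlinear systems. *Journal of Computational and Applied Mathematics*, 419, 2023. Our comments and statement numbers refer to the manuscript version.

[4] K. Brenner. On global and monotone convergence of the preconditioned Newton's method for some mildly nonlinear systems. In *Domain Decomposition Methods in Science and Engineering XXVII*. Springer, 2024.

[5] J. Esparza, S. Kiefer, and M. Luttenberger. Computing the least fixed point of positive polynomial systems. *SIAM Journal on Computing*, 39(6):2282–2335, 2010. arXiv:1001.0340.

[6] R. Kalaba. On nonlinear differential equations, the maximum operation, and monotone convergence. *Journal of Mathematics and Mechanics*, 8:519–574, 1959.

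[7] A. Marelli, K. Brenner, Q. H. Tran, G. Enchéry, and A. Anciaux Sedrakian. Nonlinear preconditioning techniques for unbalanced nonlinear systems. Talk at the Congrès National d'Analyse Numérique (CANUM), June 2026.

[8] J. M. Ortega and W. C. Rheinboldt. *Iterative solution of nonlinear equations in several variables*. SIAM, 2000.

[9] M. L. Puterman and S. L. Brumelle. On the convergence of policy iteration in stationary dynamic programming. *Mathematics of Operations Research*, 4(1):60–69, 1979.
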